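# Linear Coded Caching with an Unknown Number of Active Users: The Gain $n\gamma+1/4$ Is Asymptotically Optimal for Large Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a broadcast network where every user stores a fraction $\gamma$ of the library, coded caching serves $n$ active users with gain $n\gamma+1$, provided that $n\gamma$ is an integer and $n$ is known when the caches are filled. If $n$ is unknown, decentralized caching gives $n\gamma+o(1)$, and no uncoded placement does better when the active users are a vanishing part of the population. This work determines the asymptotic cost of not knowing $n$ for linear schemes with unrestricted subpacketization and fixed rational $\gamma$. We construct a single placement with gain at least $n\gamma+1/4-\varepsilon$ for every sufficiently large active set. We also prove that, if the library is much larger than the number of active users, no linear scheme has gain above $n\gamma+1/4+\varepsilon$ throughout a sufficiently wide range of large $n$.

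We then consider users with heterogeneous activity levels that are correlated through a common random traffic intensity. In the same asymptotic regime, we bound the optimal average delay of linear schemes. When the intensity is uniform, or has distribution function $x^\beta$ with $\beta>1$, the bounds meet and give the exact second-order term of this delay.

## I. Introduction

The load on a wireless network changes sharply from hour to hour. Caching takes advantage of this by moving content to the users while the network is quiet. The caches must therefore be filled before anyone knows how busy the network will be when they are used.

Coded caching [1] makes these caches useful for multicasting. Suppose that $n$ users each store a fraction $\gamma$ of the library and that $n\gamma$ is an integer. A coordinated placement lets every transmission serve $n\gamma+1$ users, for a delay of $n(1-\gamma)/(n\gamma+1)$. This placement is designed for one particular group of users. The decentralized scheme of [2] drops the coordination and has gain $n\gamma/(1-(1-\gamma)^n)$, which is exponentially close to $n\gamma$. For distinct requests, the first scheme is optimal under uncoded placement [3], [4], and both are within a constant factor of the unrestricted optimum [5]. For large $n$, what separates them is one extra user served per transmission.

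### A. The connection between coded caching, coordination and user activity

Malik, Serbetci and Elia [6] studied a stochastic model in which users are active with different probabilities, and they stressed the role of correlations between these activities. They fixed an uncoded placement with a limited number of cache states and optimized the association of users to states. In their model the placement is made without two pieces of information: *which* users will be active, and *how many*.

The first uncertainty is isolated in the hotplug model of Ma and Tuninetti [7], where the number of active users is given. Tuninetti [8] recently showed that a Reed–Muller coded placement retains the gain $n\gamma+1$ in that model. Coding thus removes the loss caused by unknown identities.

The second uncertainty is understood for uncoded placement. By [9], the placement of [1] for the whole population of $K$ users is optimal among uncoded placements for all $n$ at once. Its gain is $n\gamma+n/K+o(1)$, so the extra user is lost whenever $n\ll K$. The Reed–Muller placement, on the other hand, is tuned to one value of $n$. To our knowledge, it was open whether any placement keeps a positive part of the extra user at all activity levels, and whether a linear placement could keep all of it. We show that linear schemes can keep one quarter of it, and asymptotically no more.

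### B. Network setting

A base station holds $N$ files, each with $F$ symbols from a finite field, and serves $K$ users over an error-free broadcast link. The normalized cache size $\gamma\in(0,1)$ is a fixed rational number. We consider linear schemes, with the field and $F$ chosen by the designer. Let $E_l$ be the space of linear functionals of file $l$, and let $\mathcal E=E_1\oplus\dots\oplus E_N$.

***Placement phase:*** User $k$ stores the values of the functionals in a subspace $Z_k\subseteq\mathcal E$ with $\dim Z_k\le\gamma NF$. Coding across files is allowed.

***Delivery phase:*** A set $A\subseteq[K]$ of users becomes active, and each $k\in A$ requests a file $d_k$. As usual, $A$ and the requests are then known to all. The base station sends the values of the functionals in a subspace $X\subseteq\mathcal E$ such that

$$E_{d_k}\subseteq Z_k+X\qquad\text{for all }k\in A. \tag{1}$$

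The delay is $\dim X/F$.

### C. Metrics of interest

For a given placement, $T(A)$ is the delay of the best linear delivery for the worst requests, and $T(n)$ is the average of $T(A)$ over all sets of size $n$. Note that $T(n)$ is non-decreasing. Let $T_\infty=(1-\gamma)/\gamma$. We define the *surplus* of the coding gain over $n\gamma$, and the normalized *saving* in delay, by

$$b(n)=\frac{n(1-\gamma)}{T(n)}-n\gamma,\qquad S(n)=\frac{\gamma^2}{1-\gamma}\,\bigl(T_\infty-T(n)\bigr).$$

The saving $S(A)$ is defined in the same way. The two metrics are related by

$$nS(n)=\frac{b(n)}{1+b(n)/(n\gamma)}, \tag{2}$$

so $nS(n)=b(n)+O(1/n)$ when the surplus is bounded.

**Problem I.1.** Find the largest surplus that one linear placement can guarantee for all large $n$. When $A$ is random, find the infimum $\overline T^*$ of $\mathbb E[T(A)]$ over linear placements.

### D. Our contribution

All results concern linear schemes with fixed $\gamma$ and many active users. The converses also require a library much larger than the number of active users.

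- In Section II we show that the answer to the first question is $1/4$ (Theorem 1).
  - We construct placements with surplus close to $s(1-s)+s^2n/\Lambda$ or better for all large $n\le\Lambda$, where $s\in[0,1]$ and $\Lambda$ are design parameters (Theorem 2).
  - We prove a converse that couples the delays of one placement at different activity levels (Theorem 3).
- In Section III we bound $\overline T^*$ for heterogeneous, correlated activity. We find its second-order term for uniform and power-law traffic intensities (Theorem 4).
- In Section IV we evaluate the formulas in some examples.

Several tools come from other subjects. Blocks indexed by a product set, with one coordinate per user, appear in regenerating codes [10], as does exterior algebra [11]. The converse uses the Harder–Narasimhan filtration [12], [13], which was brought to linear codes in [14]. It combines this with a leave-one-out argument similar to those of learning theory [15].

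### E. Notations

We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $(a)_l=a(a-1)\cdots(a-l+1)$. The $l$-th exterior power of a space $W$ is $\bigwedge^lW$, and a *monomial* is a wedge product of distinct basis vectors. Constants in asymptotic notation may depend on $\gamma$ and on other quantities declared fixed.

## II. Main Results: Worst-Case Approach

We begin with the main result, which needs no activity statistics.

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$ and $\varepsilon\in(0,1/4)$. There are constants $n_0$ and $C$ with the following properties.*

*(a) For all $K$ and $N$ there is a linear placement such that every active set $A$ of size $n\ge n_0$ has*

$$T(A)\le\frac{n(1-\gamma)}{n\gamma+\frac14-\varepsilon}.$$

*(b) If $m\ge n_0$ and $K,N\ge Cm$, then for every linear placement there is an $n\in[m,Cm]$ with*

$$T(n)\ge\frac{n(1-\gamma)}{n\gamma+\frac14+\varepsilon}.$$

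The proof follows Theorems 2 and 3 below.

### A. A placement for all activity levels

The placement has integer parameters $1\le t,w<\Lambda$ and a non-increasing, rational-valued function $g:\{0,\dots,w\}\to(0,1]$. Let $W=\mathbb F_q^\Lambda$, and choose Vandermonde vectors $x_1,\dots,x_K\in W$, so that any $\Lambda$ or fewer are independent. Let $\mathcal H$ be a multiset of thresholds from $\{-1,0,\dots,w\}$ in which a fraction $g(c)$ of the elements are at least $c$, for each $c=0,\dots,w$.

A *label* of user $k$ is a pair $\omega=(H,h)$, where $H\subset W$ is a subspace of codimension $w$ containing $x_k$, and $h\in\mathcal H$. It defines the spaces

$$C^l(\omega)=\operatorname{span}\{x_k\wedge y_1\wedge\dots\wedge y_{l-1}:\ \text{at most $h$ of the $y_i$ lie outside }H\}\subseteq\textstyle\bigwedge^lW .$$

Let $\Omega_k$ list every label of user $k$ exactly $Q$ times. Each file is divided into blocks indexed by $(\omega_1,\dots,\omega_K)\in\prod_k\Omega_k$, and the functionals of a block are identified with $\bigwedge^tW\otimes\mathbb F_q^\mu$. The integers $\mu,q,Q$ are chosen in the proof. From this block of every file, user $k$ stores $C^t(\omega_k)\otimes\mathbb F_q^\mu$.

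For $m\ge w$ and $0\le a\le m$, let $G_m(a)$ be the average of $g(|I\cap[a]|)$ over the $w$-subsets $I$ of $[m]$. It is positive and non-increasing in $a$.

**Proposition 1.** *This placement has cache size $\frac t\Lambda G_{\Lambda-1}(t-1)$. For every $\eta>0$ one can choose $\mu,q,Q$ so that every active set of size $n$ with $w<n\le\Lambda$ has*

$$T(A)\le\frac{\Lambda+1}{t+1}\,\mathbb E\!\left[\frac{\mathbf 1\{Y\ge1\}}{G_{n-1}(Y-1)}\right]-1+\frac{\binom{\Lambda-n}{t}}{\binom\Lambda t}+\eta . \tag{3}$$

*Here $Y$ is the number of elements of $[n]$ in a uniformly random $(t+1)$-subset of $[\Lambda+1]$.*

*Proof.* See Appendix A. ∎

For $g\equiv1$ and $n=\Lambda$, the bound reduces to $(\Lambda-t)/(t+1)+\eta$, and this performance is already known from [8]. The improvement comes from a non-constant $g$.

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$, $s\in[0,1]$ and $\varepsilon>0$. There is an $n_0$ such that, for all $K$, $N$ and $\Lambda\ge n_0$, some linear placement satisfies*

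$$nS(A)\ge s(1-s)+s^2\frac n\Lambda-\varepsilon$$

*for every active set $A$ of size $n\in[n_0,\Lambda]$.*

*Proof.* See Appendix B. ∎

**Remark 1.** The following picture is informal. In decentralized caching, the number of active users that store a packet fluctuates, and the variance of this number costs exactly one unit of gain. In the new placement, after a change of basis that depends on $A$, each user keeps less of the packets that many other *active* users store. The subspaces $H$ produce this effect for every $A$, because most of them are transversal to the span of the active vectors. Damping the fluctuations by a factor $s$ reduces the extra user to $s$ and the cost of the variance to $s^2$. The difference $s-s^2$ is largest at $s=1/2$.

### B. A converse across activity levels

The next result limits the savings that one placement can obtain at several levels together.

**Theorem 3.** *Fix $\gamma$, points $0<x_1<\dots<x_r\le1$ and weights $\pi_1,\dots,\pi_r\ge0$, and let $\Pi_i=\pi_1+\dots+\pi_i$. For any sequence of linear placements and integers $\Lambda\le K$ with $\Lambda\to\infty$ and $N/\Lambda\to\infty$,*

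$$\limsup\ \sum_{i=1}^r\pi_i\,\Lambda S(\lceil x_i\Lambda\rceil)^+\ \le\ \int_0^\infty\max_i\frac{\Pi_i}{(x_i+a)^2}\,da .$$

*Proof.* See Appendix C. ∎

Take $x_i=i/r$ and $\pi_i=1/r$. The integrand is then at most $\max_{1/r\le x\le1}x/(x+a)^2$. The integrals of this function over $[0,1/r]$, $[1/r,1]$ and $[1,\infty)$ are $\frac12$, $\frac14\ln r$ and $\frac12$. Hence, for fixed $r$ and $rm\le K$,

$$m\sum_{i=1}^rS(im)^+\le1+\tfrac14\ln r+o(1)\qquad(m\to\infty,\ N/m\to\infty). \tag{4}$$

The error term is uniform over placements, since the theorem holds for every sequence.

*Proof of Theorem 1.* For (a), apply Theorem 2 with $s=1/2$ and $\Lambda=\max(K,n_0)$, and use (2).

For (b), fix $r$ with $\varepsilon\ln r>1$. Suppose that no constants work. Then there is a sequence of placements with $m\to\infty$, $N/m\to\infty$ and $K\ge rm$, such that $b(im)>\frac14+\varepsilon$ for all $i\le r$. By (2), the left side of (4) is at least

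$$\Bigl(\frac14+\varepsilon-o(1)\Bigr)\sum_{i\le r}\frac1i\ \ge\ \Bigl(\frac14+\varepsilon-o(1)\Bigr)\ln r .$$

This contradicts (4). ∎

The same analysis shows that keeping the whole extra user at one level leaves no surplus at any proportionally higher level.

**Corollary 1.** *Fix $\gamma$ and $\lambda\in(0,1)$, and let $m=\lceil\lambda n\rceil$. As $n\to\infty$ with $N/n\to\infty$, every linear placement satisfies*

$$mS(m)+\lambda(1-\lambda)\bigl(nS(n)^+\bigr)^2\le1+o(1).$$

*Proof.* If $S(n)<0$, this is (11) in Appendix C. Otherwise $S(m)\ge S(n)\ge0$, and Lemma 3 with $\Lambda=n$ gives $S(m)+v_m\le1/m+o(1/n)$ and $v_m\ge(n-m)S(n)^2-o(1/n)$. ∎

## III. Main Results: Statistical Approach

We now give user $k$ an activity level $p_k\in[0,1]$ and write $K_{\mathbf p}=\sum_kp_k$. A traffic intensity $\theta\in(0,1]$ is drawn after the placement phase. Given $\theta$, the users are active independently with probabilities $\theta p_k$. The designer knows the $p_k$ and the law of $\theta$. The choice $\theta\equiv1$ gives the activity statistics of [6], while a random $\theta$ correlates all users.

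**Theorem 4.** *Fix a rational $\gamma\in(0,1)$ and the law of $\theta$. Let $K_{\mathbf p}\to\infty$ and $N/K_{\mathbf p}\to\infty$, with the $p_k$ otherwise arbitrary. Write the optimal average delay of linear schemes as*

$$\overline T^*=\frac{1-\gamma}{\gamma}-\frac{1-\gamma}{\gamma^2}\cdot\frac{\Delta}{K_{\mathbf p}} .$$

*(a) If $\mathbb E[1/\theta]<\infty$, then*

$$\max_{0\le s\le1}\bigl\{s(1-s)\,\mathbb E[1/\theta]+s^2\bigr\}-o(1)\ \le\ \Delta\ \le\ \int_0^\infty\sup_{0<x\le1}\frac{\Pr(\theta\le x)}{(x+a)^2}\,da+o(1).$$

*(b) If $\Pr(\theta\le x)=x^\beta$ on $[0,1]$, then*

$$\Delta=\begin{cases}\bigl(\frac14+o(1)\bigr)\ln K_{\mathbf p}&\text{if }\beta=1,\\[2pt] \dfrac{\beta^2}{4(\beta-1)}+o(1)&\text{if }1<\beta\le2,\\[6pt] 1+o(1)&\text{if }\beta\ge2.\end{cases}$$

*Proof.* See Appendix D. ∎

**Remark 2.** For $\theta\equiv1$, part (a) gives $\Delta\to1$ for all activity levels. Heterogeneity alone therefore costs nothing at this order. Applying this case to the levels $\theta p_k$ shows that a designer who knew $\theta$ would obtain $\Delta\to1/\theta$.

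**Remark 3.** For uncoded placement on a population of $\Lambda\le N$ users, the averaged bound in the proof of [9, Theorem 1] gives $S(n)\le1/\Lambda+O((1-\gamma)^n)$. By the conditioning used in Appendix D, uncoded placements then have $\Delta\le1+o(1)$ for $\beta>1$ and $\Delta=O(1)$ for $\beta=1$. Coded placement thus improves the second-order term for $1\le\beta<2$, and by an unbounded factor for $\beta=1$.

## IV. Numerical Illustration

A simple member of the family already has a surplus that does not vanish. Take $w=1$, $g(0)=1$, $g(1)=\frac12$ and $t=\Lambda/2$, and let $\Lambda\to\infty$ and $\eta\to0$. The cache size tends to $\gamma=3/8$. The table compares (3) with decentralized caching. Its last row comes from (6) in Appendix B.

| $n$ | Delay from (3) | Delay of [2] | Surplus from (3) | Surplus of [2] |
|---|---|---|---|---|
| 5 | 1.516 | 1.508 | 0.186 | 0.198 |
| 9 | 1.597 | 1.642 | 0.148 | 0.050 |
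| 13 | 1.620 | 1.663 | 0.141 | 0.011 |
| $\infty$ | $5/3$ | $5/3$ | $2/15$ | 0 |

In the statistical setting, the optimal values of $\Delta$ for $\beta=1.1$, $1.25$ and $1.5$ tend to $3.025$, $1.5625$ and $1.125$. The uncoded limit is at most $1$ in each case.

## V. Conclusions

For linear schemes with many active users and a much larger library, the best coding gain that can be held at all activity levels is $n\gamma+1/4$. Decentralized caching is therefore not optimal to second order, and the gain $n\gamma+1$ requires advance knowledge of the size of the active set.

Three questions remain. The construction uses a large field and a very large subpacketization, so it does not address the file-size constraint of [6], although the converse holds for every subpacketization. The converse does not cover nonlinear schemes. Finally, the bounds of Theorem 4(a) do not meet for every law of $\theta$.

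## Appendix

### A. Proof of Proposition 1

*Cache size.* Extend $x_k$ to a basis of $H$, and then to a basis of $W$. The space $C^t(H,h)$ is spanned by the monomials that contain $x_k$ and at most $h$ of the last $w$ basis vectors. Averaging over $h$ gives the stated cache size.

*Transmission.* Fix $A$. Let $U=\operatorname{span}\{x_k:k\in A\}$, and complete these vectors to a basis of $W=U\oplus U''$. Let $\mathcal G^l_y\subseteq\bigwedge^lW$ be the span of the monomials with at least $y$ factors in $U$. This space does not depend on the basis chosen in $U$. Put $r_t(0)=r_{t+1}(0)=0$ and

$$r_{t+1}(y)=\frac1{G_{n-1}(y-1)},\qquad r_t(y)=\frac1{G_{n-1}(y-1)}-1\qquad(1\le y\le n).$$

Both sequences are non-decreasing. Choose $\mu$ so that every $\mu r_l(y)$ is an integer, for all $w<n\le\Lambda$.

Let $\mathcal M$ be the direct sum, over $l\in\{t,t+1\}$ and $y\in[n]$, of $\mu(r_l(y)-r_l(y-1))$ copies of $\mathcal G^l_y$. We index these summands by $a$. An element of $\mathcal G^l_y$ can be placed in at least $\mu r_l(y)$ of them.

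For $k\in A$, let $\iota_k$ be contraction with the coordinate functional of $x_k$. Let $P_{k,a}$ be $\iota_k$ if summand $a$ has degree $t+1$, and the identity if it has degree $t$. We will choose *mixing vectors* $m_k(a,\omega)\in\mathbb F_q^\mu\otimes\mathbb F_q^{\Omega_k}$. For $\xi$ in summand $a$, and with $e_\omega$ denoting standard basis vectors, define

$$B_k(\xi;\omega_1,\dots,\omega_K)=P_{k,a}\xi\otimes m_k(a,\omega_k)\otimes\bigotimes_{j\ne k}e_{\omega_j}.$$

This is a functional of one file. It combines blocks that differ only in the label of user $k$.

For every block index and every basis vector $\xi$ of every summand, the base station sends the sum over $k\in A$ of $B_k(\xi;\omega_1,\dots,\omega_K)$ applied to file $d_k$. The delay is

$$\frac{\dim\mathcal M}{\mu\binom\Lambda t}=\binom\Lambda t^{-1}\sum_{l\in\{t,t+1\}}\ \sum_{J\subseteq[\Lambda],\,|J|=l}r_l(|J\cap[n]|).$$

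The subsets of $[\Lambda]$ of size $t$ or $t+1$ correspond to the $(t+1)$-subsets of $[\Lambda+1]$. The delay therefore equals the right side of (3) without $\eta$.

*Interference.* Fix $k\in A$, and suppose that $\xi$ also lies in $C^l(\omega_k)$. For $j\ne k$ we have $\iota_jx_k=0$, so $\iota_jC^{t+1}(\omega_k)\subseteq C^t(\omega_k)$. Moreover, $B_j$ leaves the label $\omega_k$ unchanged. User $k$ therefore stores every term with $j\neq k$, and it obtains $B_k(\xi;\omega_1,\dots,\omega_K)$ applied to its own file.

*Mixing vectors.* Let $U'=\operatorname{span}\{x_j:j\in A\setminus k\}$. Call a label $(H,h)$ of user $k$ *good* if $H+U'=W$. Since $\dim U'\ge w$, a fraction $1-O(1/q)$ of the labels are good. For the other labels we set the mixing vectors to zero and send the corresponding blocks to user $k$ uncoded. For large $q$, this adds at most $\eta$ to the total delay.

For a good label, $H\cap U'$ has codimension $w$ in $U'$. By symmetry under $GL(U')$, every such subspace occurs equally often.

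Given an ordered basis of $U'$, a *bunch* is a set of good labels with one member for each pair $(I,h)$, where $I$ is a $w$-subset of that basis and $h\in\mathcal H$. This member has threshold $h$, and its space $H\cap U'$ is spanned by the basis vectors outside $I$. Taking one bunch for each ordered basis uses every pair $(H\cap U',h)$ equally often. Hence, if $Q$ is sufficiently divisible, the good labels can be partitioned into bunches, for every $A$ and $k$.

For a bunch $\mathcal B$, choose the vectors $m_k(a,\omega)$, $\omega\in\mathcal B$, inside $\mathbb F_q^\mu\otimes\mathbb F_q^{\mathcal B}$. We require that, among these vectors and the standard basis vectors, any $\mu|\mathcal B|$ form a basis. The columns of a systematic MDS generator matrix have this property. Such a matrix exists for large $q$, because its dimensions do not depend on $q$ or $Q$.

*Decoding.* Fix a bunch and the labels of the other users. On $W'=U'\oplus U''$, use the basis of the bunch together with the basis of $U''$. Then

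$$\textstyle\bigwedge^tW=\bigwedge^tW'\ \oplus\ x_k\wedge\bigwedge^{t-1}W' .$$

Let $l\in\{t,t+1\}$, and let $\zeta\in\bigwedge^{l-1}W'$ be a monomial with $y-1$ factors in $U'$. For exactly $G_{n-1}(y-1)|\mathcal B|$ labels $\omega$ of the bunch, at most $h$ factors of $\zeta$ lie in $I$.

For each such label, add to every factor of $\zeta$ in $U''$ a vector of $U'$ that moves it into $H$. This is possible because the label is good. The resulting product $\zeta_\omega$ equals $\zeta$ plus terms with more factors in $U'$, and

$$x_k\wedge\zeta_\omega\in C^l(\omega)\cap\mathcal G^l_y .$$

If $l=t+1$, the user obtains $\zeta_\omega\otimes m_k(a,\omega)$ for $\mu r_{t+1}(y)$ summands $a$ per label. This gives $\mu|\mathcal B|$ mixing vectors in total.

If $l=t$, it obtains $(x_k\wedge\zeta_\omega)\otimes m_k(a,\omega)$ for $\mu r_t(y)$ summands per label. Its cache supplies the same product with $\mu$ standard basis vectors per label. Again there are $\mu|\mathcal B|$ vectors in total.

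In both cases these vectors form a basis. Modulo terms with more factors in $U'$, the user therefore knows the tensor product of $\zeta$ (or of $x_k\wedge\zeta$, if $l=t$) with every vector of $\mathbb F_q^\mu\otimes\mathbb F_q^{\mathcal B}$. Downward induction on $y$ recovers all blocks of the bunch. ∎

### B. Proof of Theorem 2

*Parameters.* Fix $\rho\in(\gamma,1)$. Choose a non-increasing $C^1$ function $\tilde g:[0,1]\to(0,1)$ with $\tilde g(\rho)=\gamma/\rho$ and $\tilde g'(\rho)=-(1-s)\gamma/\rho^2$. The Bernstein polynomials of a $C^1$ function converge to it uniformly, together with their first derivatives. We can therefore fix $w$ and a non-increasing rational $g$, with $g(c)$ close to $\tilde g(c/w)$, such that

$$G(p)=\mathbb E\,g(\mathrm{Bin}(w,p))\qquad\text{and}\qquad\kappa=-\rho G'(\rho)/G(\rho)$$

make $\rho G(\rho)$ and $\kappa$ as close as we wish to $\gamma$ and $1-s$.

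Let $t=\lfloor\rho\Lambda\rfloor$. Multiply $g$, and hence $G$, by the rational factor that makes the cache size exactly $\gamma$. For large $\Lambda$ this factor is close to $1$, so $g$ remains at most $1$ and bounded away from $0$. The value of $\kappa$ does not change. All estimates below are uniform in $\Lambda\ge n$.

*Expansion.* Write $G(p)=\sum_lc_lp^l$. Comparing the factorial moments of the binomial and hypergeometric laws gives

$$G_m(a)=\sum_lc_l\frac{(a)_l}{(m)_l}=G(a/m)+O(1/m).$$

Let $\rho_1=\frac{t+1}{\Lambda+1}$, $z_0=G_\Lambda(t)$ and $T_\rho=\frac{1-\rho}\rho$. Then

$$\gamma=\sum_lc_l\frac{(t)_{l+1}}{(\Lambda)_{l+1}},\qquad\rho_1z_0=\sum_lc_l\frac{(t+1)_{l+1}}{(\Lambda+1)_{l+1}} .$$

The $l$-th fractions differ by $(l+1)\rho^l(1-\rho)/\Lambda+O(\Lambda^{-2})$. Also $\sum_lc_l(l+1)\rho^l=(1-\kappa)G(\rho)$ and $\rho G(\rho)=\gamma+O(1/\Lambda)$. Hence

$$\rho_1z_0=\gamma\Bigl(1+\frac{(1-\kappa)T_\rho}{\Lambda}\Bigr)+O(\Lambda^{-2}). \tag{5}$$

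Let $\xi=Y/n-\rho_1$ and $Z=G_{n-1}((Y-1)^+)$. We have $\mathbb E\xi=0$ and

$$\frac{\mathbb E\xi^2}{\rho^2}=\nu+O(n^{-2}),\qquad\text{where }\nu=T_\rho\Bigl(\frac1n-\frac1\Lambda\Bigr).$$

Hoeffding's bound for sampling without replacement [16] states that $\Pr(|\xi|\ge x)\le2e^{-2nx^2}$. It gives $\mathbb E|\xi|^j=O(n^{-j/2})$ for fixed $j$. Both $\Pr(Y=0)$ and the binomial ratio in (3) are exponentially small in $n$. Furthermore,

$$Z/z_0=1-\kappa\xi/\rho+O(\xi^2+1/n).$$

Conditioning on element $1$ being in the random subset that defines $Y$ gives the exact identity $\mathbb E[(Y/n)Z]=\rho_1z_0$. Equivalently, $\mathbb EZ-z_0=-\mathbb E[\xi Z]/\rho_1$. Therefore

$$\mathbb E[Z/z_0-1]=\kappa\nu+O(n^{-3/2}),\qquad\mathbb E[(Z/z_0-1)^2]=\kappa^2\nu+O(n^{-3/2}).$$

Since $Z$ is bounded away from zero, Taylor's formula yields

$$\mathbb E[z_0/Z]=1-\kappa(1-\kappa)\nu+O(n^{-3/2}).$$

Substituting this and (5) into (3), with $\eta=\Lambda^{-2}$, we obtain

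$$nS(A)\ge\frac{T_\rho}{T_\infty}\Bigl(\kappa(1-\kappa)+(1-\kappa)^2\frac n\Lambda\Bigr)-O(n^{-1/2}). \tag{6}$$

It remains to take $\rho$ close to $\gamma$, then $\kappa$ close to $1-s$, and then $n_0$ large. ∎

### C. Proof of Theorem 3

For an uncoded placement, one can ask what fraction of a given set of users stores a packet. We first define the corresponding quantity for arbitrary subspaces. We then show that its variance lowers the saving, and that a saving at one level forces a larger variance at lower levels.

**1) Filtrations.** A *filtration* of a finite-dimensional space $Y$ is a real function $f$ on $Y\setminus\{0\}$ such that each $Y_f^{>s}=\{f>s\}\cup\{0\}$ is a subspace. A basis is *adapted* to $f$ if each of these subspaces is spanned by basis vectors. If $c$ is non-decreasing, then $c(f)$ is a filtration, and any basis adapted to $f$ is adapted to it.

Any two filtrations, like any two flags, have a common adapted basis. The sum $\langle f,f'\rangle=\sum_ef(e)f'(e)$ over such a basis does not depend on its choice. We identify a subspace $V$ with its indicator function. For $f\ge s_0$ this gives

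$$\langle V,f\rangle=s_0\dim V+\int_{s_0}^\infty\dim(V\cap Y_f^{>s})\,ds .$$

The next lemma collects standard properties of the Harder–Narasimhan filtration. We include the proof.

**Lemma 1.** *Let $(V_j)_{j\in L}$ be $m$ subspaces of $Y$, and let $\deg U=\frac1m\sum_{j\in L}\dim(V_j\cap U)$. For each real $s$, the function $\deg U-s\dim U$ has a smallest maximizing subspace $Y_L^{>s}$. These are the level spaces of a filtration $z_L$ with values in $[0,1]$, and the following hold.*

1. *In an adapted basis, $\deg Y_L^{>s}=\sum_{e:\,z_L(e)>s}z_L(e)$.*
2. *For every filtration $f$, $\frac1m\sum_j\langle V_j,f\rangle\le\langle z_L,f\rangle$. Equality holds if $f=c(z_L)$ with $c$ non-decreasing.*
3. *If $X\subseteq Y$ carries the subspaces $X\cap V_j$, then $X_L^{>s}\subseteq Y_L^{>s}$.*
4. *For $m\ge2$ and $i\in L$, $\ Y_L^{>s+1/m}\subseteq Y_{L\setminus i}^{>sm/(m-1)}\subseteq Y_L^{>s}$.*
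5. *For any subspace $V$ and any basis adapted to filtrations $f$ and $f'$, there is a set $I$ of $\dim V$ basis vectors with $\langle V,f\rangle-\langle V,f'\rangle\le\sum_{e\in I}(f(e)-f'(e))$.*

*Proof.* For all subspaces $V,U,U'$,

$$0\le\dim\frac{V\cap U}{V\cap U\cap U'}\le\dim\frac{V\cap(U+U')}{V\cap U'}\le\dim\frac{U+U'}{U'}=\dim\frac U{U\cap U'} . \tag{7}$$

Thus $\deg$ is supermodular, so maximizers are closed under intersection and a smallest one exists.

Suppose that two such objective functions satisfy

$$\phi(U)-\phi(U\cap U')\le\phi'(U+U')-\phi'(U')\qquad\text{for all }U,U'.$$

If $U$ and $U'$ maximize $\phi$ and $\phi'$, then $U\cap U'$ also maximizes $\phi$. So the smallest maximizer of $\phi$ lies in every maximizer of $\phi'$. Apply this to objectives of the form $\sum_j\dim(V_j\cap U)-\text{const}\cdot\dim U$. By (7), it gives the nesting in $s$ and items 3 and 4.

The maximum value is convex and piecewise linear in $s$, with right derivative $-\dim Y_L^{>s}$. Also $Y_L^{>s}=Y$ for $s<0$ and $Y_L^{>s}=0$ for $s\ge1$. Hence $z_L$ is well defined and the maximum equals $\sum_e(z_L(e)-s)^+$. This gives item 1.

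Let $0=Y_0\subset\dots\subset Y_p=Y$ be the level spaces, where $z_L=s_l$ on $Y_l\setminus Y_{l-1}$. For a subspace $U$, put $U_l=U\cap Y_l$. Since $Y_{l-1}$ is a maximizer at $s=s_l$,

$$\deg U_l-\deg U_{l-1}\le\deg(U_l+Y_{l-1})-\deg Y_{l-1}\le s_l\dim(U_l/U_{l-1}).$$

Summing gives $\deg U\le\langle U,z_L\rangle$, with equality for $U=Y_l$ by item 1. Integrating over the level spaces of $f$ gives item 2.

For item 5, suppose that $V$ projects isomorphically onto the coordinates in $I$. Then $\dim(V\cap Y_f^{>s})\le|\{e\in I:f(e)>s\}|$, so $\langle V,f\rangle\le\sum_{e\in I}f(e)$. Gaussian elimination, with coordinates taken in order of increasing $f'$, produces such an $I$ with equality for $f'$. ∎

**2) The decoding constraint.** Let $N$ be large and put $\gamma'=(\lfloor\gamma NF\rfloor+F)/(NF)$, so that $|\gamma'-\gamma|\le1/N$. For each user $k$ and file $l$, fix a subspace of $\mathcal E$ of dimension $\gamma'NF$ that contains $Z_k+E_l$. Draw independent uniform requests $d_k$, and let $V_k$ be the subspace fixed for $(k,d_k)$.

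Fix $n$, and let $A$ be a uniform $n$-set independent of the requests. Let $X$ be an optimal delivery for $A$ and its requests, and put $J_k=X\cap V_k$. For $m\le n$, let $L$ be a uniform $m$-subset of $A$, and let $i$ be uniform in $L$.

Lemma 1 gives a filtration $z_L$ on $\mathcal E$ from the $V_k$, and one on $X$ from the $J_k$. Summing over adapted bases, define two measures on $[0,1]$:

$$P_m(\psi)=\frac1{NF}\,\mathbb E\sum_{e\text{ in }\mathcal E}\psi(z_L(e)),\qquad M_m(\psi)=\frac1F\,\mathbb E\sum_{e\text{ in }X}\psi(z_L(e)).$$

We write $z$ for the variable of integration. The measure $P_m$ is a probability measure with mean $\gamma'$, and it does not depend on $n$. The mass of $M_m$ is at most $T(n)$. Define

$$\varphi_m(z)=\frac{1-z}{z+1/m},\qquad D_m(\psi)=M_m(\psi)-P_m\bigl(\varphi_m(z)\,\psi(z+1/m)\bigr),\qquad\sigma_m=D_m(1).$$

**Lemma 2.** *For $2\le m\le n$ and every real $s$,*

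$$\frac1F\,\mathbb E\dim\frac{J_i}{J_i\cap X^{>s}_{L\setminus i}}\ \ge\ \frac1{NF}\,\mathbb E\dim\frac{\mathcal E}{V_i+\mathcal E^{>s}_{L\setminus i}} . \tag{8}$$

*Moreover, $D_m(\psi)\ge0$ whenever $\psi\ge0$ is continuous on $[0,2]$ and $\psi(z)/z$ is non-increasing on $(0,2]$.*

*Proof.* Let $U=Z_i+\mathcal E^{>s}_{L\setminus i}$. This subspace does not depend on $d_i$. By (1), every element of $E_{d_i}$ is congruent modulo $Z_i$ to an element of $J_i$. So the image of $J_i$ in $\mathcal E/U$ contains the image of $E_{d_i}$. By Lemma 1(3), the image of $J_i\cap X^{>s}_{L\setminus i}$ is zero.

The images of the $N$ files span $\mathcal E/U$, so their average dimension is at least $\frac1N\dim(\mathcal E/U)$. Since $Z_i\subseteq V_i$, this proves (8).

Now apply (8) at the threshold $sm/(m-1)$, use both inclusions of Lemma 1(4), and average over $i$ by Lemma 1(1). This gives

$$M_m\bigl(z\,\mathbf 1\{z\le s+1/m\}\bigr)\ge P_m\bigl((1-z)\,\mathbf 1\{z\le s\}\bigr).$$

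Taking mixtures over $s$, we get $M_m(z\,\omega(z))\ge P_m((1-z)\,\omega(z+1/m))$ for every continuous non-increasing $\omega\ge0$. Take $\omega(z)=\psi(\bar z)/\bar z$ with $\bar z=\max(z,1/m)$, and note that $z\,\omega(z)\le\psi(z)$. ∎

Taking $\psi=1$ gives

$$0\le\sigma_m\le T(n)-P_m(\varphi_m). \tag{9}$$

If $|\psi|\le\lambda$ and $\psi$ is $\lambda$-Lipschitz on $[0,2]$, then Lemma 2 applies to $3\lambda\pm\psi$, so

$$|D_m(\psi)|\le3\lambda\sigma_m . \tag{10}$$

Since $\varphi_n$ is convex, (9) also gives $T(n)\ge\varphi_n(\gamma')$, and hence

$$S(n)\le\frac1n+O\Bigl(\frac1N\Bigr)\qquad(n\ge2). \tag{11}$$

**3) Growth of the variance.**

**Lemma 3.** *Fix $x\in(0,1]$, and let $\Lambda\le K$ satisfy $\Lambda\to\infty$ and $N/\Lambda\to\infty$. Each linear placement has numbers $v_1\ge\dots\ge v_\Lambda\ge0$ such that, uniformly over $x\Lambda\le m'\le m\le n\le\Lambda$ with $S(n)\ge0$,*

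$$S(n)+v_m\le\frac1m+o(1/\Lambda), \tag{12}$$

$$(m-m')\bigl(S(n)+v_m\bigr)\le\sqrt{(m-m')(v_{m'}-v_m)}+o(1). \tag{13}$$

*Proof.* Put $u=1-\gamma$, $S=S(n)$ and $\tau=\Lambda^{-1/4}$. Define

$$c(z)=\max(-\tau,\min(\tau,z-\gamma)),\qquad\Psi(z)=2\int_\gamma^zc(y)\,dy,\qquad\omega=\tau-c,\qquad v_m=\frac{P_m(\Psi)}{\gamma u}.$$

We have $0\le\Psi(z)\le\min\{(z-\gamma)^2,\,2\tau|z-\gamma|\}$, so $v_m$ is a truncated variance. It does not depend on $n$. Its monotonicity is proved in Step 4. All estimates below are uniform for $x\Lambda\le m\le n$.

*Step 1: the variance lowers the saving.* We have the identity

$$\varphi_m(z)=\varphi_m(\gamma)+\varphi_m'(\gamma)(z-\gamma)+\frac{1+1/m}{(\gamma+1/m)^2}\cdot\frac{(z-\gamma)^2}{z+1/m}.$$

Here $\varphi_m(\gamma)=T_\infty-u/(\gamma^2m)+O(\Lambda^{-2})$ and $P_m(z-\gamma)=o(1/\Lambda)$. Let $B_m=P_m\bigl((z-\gamma)^2/(z+1/m)\bigr)$. By (9),

$$0\le\gamma^2\sigma_m\le\frac um-uS-(1+O(1/\Lambda))B_m+o(1/\Lambda).$$

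Thus $S$, $\sigma_m$, $B_m$ and $P_m((z-\gamma)^2)$ are all $O(1/\Lambda)$.

Uniformly on $[0,1]$,

$$\frac{\gamma(z-\gamma)^2}{z+1/m}\ge(1-o(1))\,\Psi(z).$$

For $z\le\gamma+\sqrt\tau$ this follows from $\Psi\le(z-\gamma)^2$, and for larger $z$ from $\Psi\le2\sqrt\tau\,(z-\gamma)^2$. Hence $B_m\ge uv_m-o(1/\Lambda)$, and

$$0\le\gamma^2\sigma_m\le u\Bigl(\frac1m-S-v_m\Bigr)+o(1/\Lambda). \tag{14}$$

This proves (12). From the definition of $\sigma_m$, and from (10) with $\psi(z)=z$, we also get

$$(M_m+P_m)(1)=\frac1\gamma+o(1),\qquad(M_m+P_m)(z)=1+o(1). \tag{15}$$

*Step 2: the delivery and the library have proportional variances.* By (10), $D_m(\Psi)=O(\tau\sigma_m)=o(1/\Lambda)$. In $P_m(\varphi_m(z)\Psi(z+1/m))$, replacing $\Psi(z+1/m)$ by $\Psi(z)$ changes the value by $O(\tau/m)$, because $P_m(\varphi_m)=O(1)$. Replacing $\varphi_m(z)$ by $\varphi_m(\gamma)$ then changes it by $O(\tau B_m)$, because $|\varphi_m(z)-\varphi_m(\gamma)|=O(|z-\gamma|/(z+1/m))$. So $M_m(\Psi)=T_\infty P_m(\Psi)+o(1/\Lambda)$, and

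$$H_m:=(M_m+P_m)(\Psi)=uv_m+o(1/\Lambda). \tag{16}$$

*Step 3: a deficit.* Let

$$Q_m=P_m((1-z)\omega)-M_m(z\omega).$$

For small $\tau$, the function $\psi(z)=(\gamma+\tau)^2-z\omega(z)$ meets the conditions of Lemma 2. Hence $D_m(z\omega)\le\gamma^2\sigma_m+o(1/\Lambda)$. On the other hand,

$$D_m(z\omega)+Q_m=P_m\bigl((1-z)(\omega(z)-\omega(z+1/m))\bigr)\ge\frac um-o(1/\Lambda).$$

Indeed, the integrand is non-negative, and it equals $(1-z)/m$ when $|z-\gamma|\le\tau/2$. That event has $P_m$-probability $1-O(\Lambda^{-1/2})$ by Chebyshev's inequality. Together with (14), this gives

$$Q_m\ge u(S+v_m)-o(1/\Lambda). \tag{17}$$

*Step 4: removing one user must cover the deficit.* In each of the spaces $X$ and $\mathcal E$, write $z=z_L$ and $z'=z_{L\setminus i}$. Note that $\omega(z)=\int_{\gamma-\tau}^{\gamma+\tau}\mathbf 1\{z\le s\}\,ds$. Integrating (8) over this interval gives

$$\frac1F\,\mathbb E\bigl[\tau\dim J_i-\langle J_i,c(z')\rangle\bigr]+\frac1{NF}\,\mathbb E\bigl[\tau\dim V_i-\langle V_i,c(z')\rangle\bigr]\ge P_{m-1}(\omega).$$

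With $z$ in place of $z'$, the left side equals $(M_m+P_m)(z\omega)$ by Lemma 1(2).

In each space, choose a basis adapted to both $z$ and $z'$. Let $\chi$ be the indicator of the sets $I$ given by Lemma 1(5) for $J_i$ and $V_i$, with $f=c(z)$ and $f'=c(z')$. Let $\nu(\cdot)$ denote the expected sum over both bases, with weight $1/F$ in $X$ and $1/(NF)$ in $\mathcal E$. Under $\nu$, the variable $z$ is distributed according to $M_m+P_m$, and $z'$ according to $M_{m-1}+P_{m-1}$. We obtain

$$Q_m\le P_m(\omega)-P_{m-1}(\omega)+\nu\bigl(\chi\,(c(z)-c(z'))\bigr).$$

Put $C_m=P_m(\omega)+\gamma(M_m+P_m)(c)$, which is $O(\tau)$. The last bound can be written as

$$Q_m\le C_m-C_{m-1}+\nu\bigl((\chi-\gamma)(c(z)-c(z'))\bigr). \tag{18}$$

We bound the final term by the Cauchy–Schwarz inequality. Since $\nu(\chi)=(M_m+P_m)(z)$, equation (15) gives

$$\nu((\chi-\gamma)^2)=(1-2\gamma)\nu(\chi)+\gamma^2\nu(1)=u+o(1).$$

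Since $c$ is non-decreasing and $1$-Lipschitz,

$$(c(z')-c(z))^2\le\Psi(z')-\Psi(z)-2c(z)(z'-z).$$

By Lemma 1(2), in the space $\mathcal E$,

$$\frac1m\sum_{i\in L}\langle z_{L\setminus i},c(z_L)\rangle\ge\frac1m\sum_{j\in L}\langle V_j,c(z_L)\rangle=\langle z_L,c(z_L)\rangle ,$$

and the same holds in $X$. So $\nu(c(z)(z'-z))\ge0$, and therefore

$$\nu\bigl((c(z)-c(z'))^2\bigr)\le H_{m-1}-H_m .$$

This argument, applied to $\mathcal E$ alone, also shows that $v_{m-1}\ge v_m$ for all $m\ge2$. Combining the two estimates with (17) and (18),

$$u(S+v_m)\le C_m-C_{m-1}+\sqrt{(u+o(1))(H_{m-1}-H_m)}+o(1/\Lambda).$$

Sum this inequality over the indices $m'+1,\dots,m$. The $C$-terms telescope to $O(\tau)=o(1)$. By the monotonicity of $v$ and the Cauchy–Schwarz inequality,

$$u(m-m')(S+v_m)\le\sqrt{(u+o(1))(m-m')(H_{m'}-H_m)}+o(1).$$

Substituting (16) gives (13). ∎

**4) Completion of the proof.** Let $n_i=\lceil x_i\Lambda\rceil$. By (11), we may pass to a subsequence that attains the limit superior and along which $\Lambda S(n_i)^+\to\delta_i$ for all $i$. Then $\delta_1\ge\dots\ge\delta_r\ge\delta_{r+1}:=0$. If $\delta_1=0$ there is nothing to prove. Otherwise, let $q$ be the last index with $\delta_q>0$. By (12), we may also assume that $\Lambda v_{n_i}\to w_i$ for $i\le q$. Define

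$$a_{i-1}=\frac1{\delta_i+w_i}-x_i\quad(1\le i\le q),\qquad a_q=\infty .$$

These numbers are non-negative by (12).

Fix $i<q$, and put $y_m=\Lambda(S(n_{i+1})+v_m)$ for $n_i\le m\le n_{i+1}$. Then $\delta_{i+1}-o(1)\le y_m\le1/x_1+o(1)$. Divide $[n_i,n_{i+1}]$ into $p$ intervals $[m',m]$ of length $(\eta+o(1))\Lambda$, where $\eta=(x_{i+1}-x_i)/p$. Squaring (13) gives $y_{m'}\ge y_m+\eta y_m^2-o(1)$, and so

$$\frac1{y_{m'}}\le\frac1{y_m}-\frac\eta{1+\eta/x_1}+o(1).$$

Add these $p$ inequalities, let $\Lambda\to\infty$, and then let $p\to\infty$. The result is

$$\delta_{i+1}+w_i\ge\frac1{x_i+a_i},$$

which also holds trivially for $i=q$. Therefore

$$0\le\delta_i-\delta_{i+1}\le\frac1{x_i+a_{i-1}}-\frac1{x_i+a_i}\qquad(1\le i\le q).$$

In particular $a_0\le a_1\le\dots\le a_q$. Summation by parts now gives

$$\sum_i\pi_i\delta_i=\sum_{i\le q}\Pi_i(\delta_i-\delta_{i+1})\le\sum_{i\le q}\int_{a_{i-1}}^{a_i}\frac{\Pi_i\,da}{(x_i+a)^2}\le\int_0^\infty\max_i\frac{\Pi_i}{(x_i+a)^2}\,da .\qquad∎$$

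### D. Proof of Theorem 4

The quantity $\Delta$ is the supremum of $K_{\mathbf p}\,\mathbb E[S(A)]$ over linear placements. Let $n=|A|$.

*Achievability.* Apply Theorem 2 with $s\in(0,1)$, $\varepsilon<s(1-s)$ and $\Lambda=\lceil K_{\mathbf p}+K_{\mathbf p}^{2/3}\rceil$. If $n\notin[n_0,\Lambda]$, send the requested files uncoded.

By the Chernoff bound, $\mathbb E[n\mathbf 1\{n>\Lambda\}]=o(1/K_{\mathbf p})$. Also $\Pr(n<n_0)\le2^{n_0}\,\mathbb E\,e^{-\theta K_{\mathbf p}/2}$. If $\mathbb E[1/\theta]<\infty$, this is $o(1/K_{\mathbf p})$ by dominated convergence. If $\theta$ is uniform, it is $O(1/K_{\mathbf p})$. The exceptional events are thus negligible in both cases.

Since $n/K_{\mathbf p}\to\theta$ in probability, Fatou's lemma gives

$$\liminf\Delta\ge(s(1-s)-\varepsilon)\,\mathbb E[1/\theta]+s^2$$

when $\mathbb E[1/\theta]<\infty$. This proves the lower bound in (a).

For uniform $\theta$, take $s=1/2$. By Chebyshev's inequality, $n=(1+o(1))\theta K_{\mathbf p}$ with conditional probability $1-o(1)$, uniformly over $\theta\ge(\ln K_{\mathbf p})/K_{\mathbf p}$. Integrating over this range gives $\Delta\ge(\frac14-\varepsilon-o(1))\ln K_{\mathbf p}$.

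*Converse.* Generate $A$ in two stages. First include each user $k$ in a set $A_1$ with probability $p_k$. Then keep each member of $A_1$ with probability $\theta$. With probability $1-o(1/K_{\mathbf p})$, the size $\Lambda=|A_1|$ is within $K_{\mathbf p}^{2/3}$ of $K_{\mathbf p}$. Since $S(A)\le\gamma$, we may condition on such an $A_1$ and regard it as the population.

Given $n$, the set $A$ is then a uniform $n$-subset of $A_1$. By (11), $S(n)\le C'/(n+1)$ for $0\le n\le\Lambda$, where $C'$ is a constant.

For (a), fix $\varepsilon>0$ and $r$, and let $x_i=(1+\varepsilon)^{i-r}$ and $n_i=\lceil x_i\Lambda\rceil$. We have $\mathbb E[\Lambda/(n+1)\mid\theta]\le1/\theta$. Hence the event $n<n_1$ contributes at most

$$C'\,\mathbb E\bigl[\theta^{-1}\mathbf 1\{\theta\le2x_1\}\bigr]+o(1)$$

to $\Lambda\mathbb E[S(n)]$, and the first term vanishes as $r\to\infty$.

For $n_i\le n<n_{i+1}$, bound $S(n)$ by $S(n_i)^+$. Note that $\limsup\Pr(n<n_{i+1})\le\Pi_i$, where $\Pi_i=\Pr(\theta\le(1+\varepsilon)x_i)$. Summation by parts and Theorem 3 bound the remaining contribution by

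$$\int_0^\infty\max_i\frac{\Pi_i}{(x_i+a)^2}\,da+o(1)\le(1+\varepsilon)^2\int_0^\infty\sup_{0<x\le1}\frac{\Pr(\theta\le x)}{(x+a)^2}\,da+o(1).$$

Letting $r\to\infty$ and then $\varepsilon\to0$ proves (a).

For uniform $\theta$, the number $n$ is uniform on $\{0,\dots,\Lambda\}$. Fix $r\ge2$. By (4) and monotonicity, there is an $m_0$ such that, once $N/\Lambda$ is large,

$$\sum_{n=m}^{rm-1}S(n)\le2+\tfrac14\ln r\qquad\text{for }m_0\le m\le\Lambda/r .$$

Apply this with $m=m_0,\,rm_0,\,r^2m_0,\dots$. The values of $n$ left over satisfy $n<m_0$ or $n>\Lambda/r$, and they contribute $O(1)$. Therefore

$$\sum_{n\le\Lambda}S(n)\le\Bigl(\frac14+\frac2{\ln r}\Bigr)\ln\Lambda+O(1).$$

Letting $r\to\infty$ settles the case $\beta=1$.

*Evaluation for $\beta>1$.* Here $\mathbb E[1/\theta]=\beta/(\beta-1)$, and $s=\min(1,\beta/2)$ gives the claimed value in the lower bound of (a).

If $\beta\ge2$, the supremum in the upper bound is attained at $x=1$, and the integral equals $1$. If $1<\beta<2$, it is attained at $x=\min\{1,\beta a/(2-\beta)\}$. Splitting the integral at $a=(2-\beta)/\beta$ gives

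$$\frac{\beta(2-\beta)}{4(\beta-1)}+\frac\beta2=\frac{\beta^2}{4(\beta-1)} .\qquad∎$$
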